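# How Well Can Mean-Field Control Approximate Non-Uniform Cooperative MARL When All Interaction Is Affine?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field control (MFC) is a tractable surrogate for cooperative multi-agent reinforcement learning (MARL). Mondal, Aggarwal and Ukkusuri (2022) state that, for affine rewards, its error is $\mathcal O((\sqrt{|\mathcal X|}+\sqrt{|\mathcal U|})/\sqrt N)$ on every doubly stochastic network of $N$ agents. This statement is false. We determine the best possible bound in a setting that favours it, where the transitions are affine as well.

Suppose that the interaction weights are at most $1/K$, the interaction strength is $\lambda$, each agent has $q$ state–action pairs, and the discount factor is $(1+\lambda)^{-\theta}$. Put $m=\min\{\log q/\log\log q,\sqrt K\}$. The worst-case error is $\Theta(1/K)$ for $\theta>2$, $\Theta(\log(2m)/K)$ for $\theta=2$, and $\Theta(m^{2-\theta}/K)$ for $1<\theta<2$. For $\theta\le1$ it is $(m/K)^\theta$ up to logarithmic factors.

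These rates come from a trade-off between time and memory. The classical birthday argument guarantees that the mean-field prediction is accurate for $\frac12\log_{1+\lambda}K$ steps. We prove that the true horizon is $\log_{1+\lambda}(K/m)+\mathcal O(\log\log K)$, which is twice as long for state spaces of polynomial size.

## 1 Introduction

In cooperative MARL, a population of agents tries to maximize its average discounted reward. The joint state space is exponentially large, so one often solves the associated MFC problem instead. When all pairs of agents interact equally, the resulting error is $\mathcal O(1/\sqrt N)$ (Gu et al., 2021).

Agents in a network usually respond only to their neighbours. Mondal et al. (2022) describe this by a doubly stochastic matrix $W$. They observe that $W$ cancels from the average reward when the reward is affine in the mean field, and their Theorem 1 asserts an error bound that is free of $W$. The cancellation does not extend to the dynamics, however. Their Appendix G evaluates each agent's transition law at the global empirical distribution, whereas the model uses the agent's local one.

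It is natural to ask what remains if the transitions are also affine. This class contains pairwise contagion and imitation models. It also removes the usual square-root error, because an affine function averages out fluctuations. What is left is the error caused by correlation between neighbours, and we determine its size.

### 1.1 Contributions

Theorem 1 gives the worst-case error jointly in the degree, the size of the state–action space and the discount factor. It is tight up to constants whenever $\gamma(1+\lambda)<1$, and up to logarithms otherwise. It sets three limits on improving the bound of Mondal et al.

- The population size $N$ must be replaced by the degree $K$, and the best possible rate is $1/K$.
- The square-root dependence on the state and action spaces can be lowered to an explicit power of $\log q/\log\log q$, and no further. The rate $1/K$ holds uniformly in $q$ exactly when $\gamma(1+\lambda)^2<1$.
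- For fixed $q$, the rate $1/K$ holds when $\gamma(1+\lambda)<1$ and fails when $\gamma(1+\lambda)>1$.

Theorem 2 is the underlying time–memory trade-off. To our knowledge, both theorems are new even for uniform interaction. Theorem 3 shows when the shape of the network matters in addition to its degree.

### 1.2 Related Works

**Mean-field approximation on networks:** For finite-state processes, Horváth and Keliger (2022) bound the error by the square root of the largest weight. Keliger and Ráth (2024) bound the error of one-agent marginals linearly in the largest interaction rate. Lacker, Yeung and Zhou (2024) prove sharp entropy estimates for diffusions. Jackson and Lacker (2023) treat convex control with doubly stochastic interaction, and Schmidt and Cui (2026) treat sparse graphs through local limits. Thus the rate $1/K$ at a fixed horizon is known, as is the failure of the usual mean field at bounded degree. We study the joint dependence on the horizon and the state space, with no stability assumption.

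**Ancestry couplings:** A classical method traces the interactions of an agent backwards and bounds the probability that this history is not a tree (Sznitman, 1991; Graham and Méléard, 1997; Rabani et al., 1998). Here it gives error $\mathcal O((1+\lambda)^{2t}/K)$ at time $t$, and hence the case $\theta>2$ of Theorem 1. Our bound remains small long after collisions in the history have become almost certain.

**Birthday attacks with limited memory:** Jaeger and Tessaro (2019) and Dinur (2020) show that a streaming algorithm with little memory cannot exploit birthday collisions. That idea motivates our upper bound. We use a different argument, because our observer is a random circuit whose wiring is changed by the collisions themselves. The quantity $\log q/\log\log q$ parallels the $k\log k$ one-way communication cost of disjointness for $k$-sets (Dasgupta et al., 2012).

**Tools:** We use Shearer's inequality (Chung et al., 1986), Hoeffding's variance drop argument (see Madiman and Barron, 2007), and negative association of multinomial counts (Joag-Dev and Proschan, 1983).

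## 2 Cooperative MARL with Non-Uniform Interaction

We use the model of Mondal et al. (2022). At time $t$, agent $i\in[N]$ has a state $x_t^i\in\mathcal X$ and takes an action $u_t^i\in\mathcal U$. Both sets are finite. The agent sees the distributions
$$\mu_t^i=\sum_jW(i,j)\,\delta_{x_t^j},\qquad \nu_t^i=\sum_jW(i,j)\,\delta_{u_t^j}.$$
Given the current states and actions, the agents move independently, with $x_{t+1}^i\sim P(x_t^i,u_t^i,\mu_t^i,\nu_t^i)$. Given the states, they draw their actions independently from a shared policy $\pi_t$. For $\gamma\in(0,1)$, the value is
$$v_{\rm MARL}=\frac1N\sum_{i=1}^N\sum_{t\ge0}\gamma^t\,\mathbb E\,r(x_t^i,u_t^i,\mu_t^i,\nu_t^i).$$
We write $z_t^i=(x_t^i,u_t^i)$ and denote its law by $\rho_t^i$.

## 3 Mean-Field Control

MFC follows a deterministic flow from an initial law $\mu_0$. Let $\rho_t(x,u)=\mu_t(x)\pi_t(x)(u)$, and let $\nu_t$ be the action marginal of $\rho_t$. Then
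$$\mu_{t+1}=\sum_{x,u}\rho_t(x,u)P(x,u,\mu_t,\nu_t),\qquad v_{\rm MF}=\sum_{t\ge0}\gamma^t\sum_{x,u}\rho_t(x,u)\,r(x,u,\mu_t,\nu_t).$$

We have written the policy as a function of the agent's own state, and we call such policies *local*. They lose nothing in MFC, since a policy $\pi_t(x,\mu)$ has the same value as the local policy $x\mapsto\pi_t(x,\mu_t)$.

## 4 The Error of MFC under Affine Interaction

We first list the assumptions.

**Assumption 1.** *The reward is $r(x,u,\mu,\nu)=\boldsymbol a^T\mu+\boldsymbol b^T\nu+f(x,u)$, and $|r|\le1$.*

This is the reward assumption of Mondal et al., with a normalization.

**Assumption 2.** *For some $\lambda\in(0,1]$, we have $P=(1-\lambda)P_0(x,u)+\lambda P_1(x,u,\mu,\nu)$, where $P_0,P_1$ are transition kernels and $P_1$ is affine in $(\mu,\nu)$.*

Every affine kernel qualifies with $\lambda=1$. Equivalently, with probability $\lambda$ agent $i$ *consults* a neighbour $j\sim W(i,\cdot)$ and moves according to $P_1(x^i,u^i,\delta_{x^j},\delta_{u^j})$. Otherwise it uses $P_0$. The Lipschitz assumption of Mondal et al. holds with $L_P=\lambda$.

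**Assumption 3.** *The policies are local, and the initial states are independent with law $\mu_0$.*

This includes a common deterministic initial state. Some restriction on the initial states is necessary. If one of two isolated groups is fully infected and the other is healthy, MFC wrongly predicts that the infection spreads, however large the groups are.

**Assumption 4.** *$W$ is doubly stochastic, and its entries are at most $1/K$ for an integer $K\ge2$.*

We call $W$ *$K$-regular* if every entry is $0$ or $1/K$. A *clique network* is a $K$-regular matrix made of diagonal $K\times K$ blocks.

Fix $\gamma$ and $\lambda$. Let $\mathcal E(W,q)$ be the supremum of $|v_{\rm MARL}-v_{\rm MF}|$ over all models, policies and initial laws that satisfy Assumptions 1–3 and have $|\mathcal X||\mathcal U|\le q$. Let $\mathcal E_K(q)$ be its supremum over all $N$ and all $W$ that satisfy Assumption 4. Define
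$$\Lambda=1+\lambda,\qquad\theta=\frac{\log(1/\gamma)}{\log\Lambda},\qquad m=\min\Big\{\frac{\log q}{\log\log q},\sqrt K\Big\},\qquad \ell=\log\frac{eK}{m^2}.$$
Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\gamma$ and $\lambda$.

**Theorem 1.** *Let $K\ge2$ and $q\ge256$. Then*
$$\mathcal E_K(q)\asymp\begin{cases}1/K,&\theta>2,\\ \log(2m)/K,&\theta=2,\\ m^{2-\theta}/K,&1<\theta<2.\end{cases}$$
*For $\theta\le1$,*
$$(m/K)^\theta\lesssim\mathcal E_K(q)\lesssim\ell^2\,(m/K)^\theta .$$
*The lower bounds hold on every clique network, with all agents starting in the same state. For $\theta>1$ they also hold for the difference of the optimal values.*

In particular, the local policy obtained from MFC is within $2\mathcal E_K(q)$ of the best shared local policy on the network.

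With $L_P=\lambda$ and local policies, the discount condition of Mondal et al. becomes $\gamma(1+2\lambda)<1$. It implies $\theta>1$, so Theorem 1 is tight up to constants throughout that range. The range includes values $\theta<2$, because $1+2\lambda<\Lambda^2$. Our lower bounds do not decrease with $N$, so they contradict their Theorem 1.

We obtain Theorem 1 from estimates at individual times.

**Theorem 2.** *Let $K\ge2$ and $q\ge256$.*

*(a) If Assumptions 2–4 hold and $|\mathcal X||\mathcal U|\le q$, then for every agent $i$ and time $t$,*
$$|\rho_t^i-\rho_t|_1\le C\,\frac{\Lambda^t}{K}\sum_{s<t}\min\{\Lambda^s,m\}.$$

*(b) There are a model of this kind, a state $\bot$, and a time $t$ with $\Lambda^t\le CK/m$, such that on every clique network and for every $i$,*
$$|\mathbb P(x_t^i=\bot)-\mu_t(\bot)|\ge1/64.$$

For fixed $\lambda$, the worst-case error therefore first reaches $1/64$ at time $\log_\Lambda(K/m)+\mathcal O(\log\log K)$. If a state holds $K^\alpha$ bits, this time is $(1-\min\{\alpha,\frac12\}+o(1))\log_\Lambda K$.

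The following model supplies the dependence on $m$.

**Example 1 (tokens).** Fix an integer $M\ge2$ and $\varepsilon\in(0,1]$. The states are a start state $\circ$, an alarm $\bot$, and the subsets of $[M^3]$ with at most $M$ elements. The actions are $0$ and $1$, and they do not affect transitions. The reward is $u\cdot\mathbf 1[x=\bot]$.

Every agent starts at $\circ$. In the first step it moves to a uniformly random singleton, its *token*, with probability $\varepsilon$, and otherwise to $\emptyset$. After that its state changes only when it consults. If its own state and its neighbour's state are disjoint sets of total size at most $M$, it takes their union. Every other consultation sends it to $\bot$.

Here $|\mathcal X||\mathcal U|\le2(M^{3M}+3)\le M^{4M}$. On a network, one agent's token can arrive along two routes and trigger the alarm. The mean field has no such event.

### 4.1 Proof Outline

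*Step 0:* The affine reward reduces the value error to errors in one-agent laws.

*Step 1:* In each step these errors grow by a factor of at most $\Lambda$, plus a term for the correlation between an agent and a random neighbour.

*Step 2:* We split this correlation according to the time at which the shared randomness was created (Lemma 2). Each piece compares two independent runs started from the same random configuration.

*Step 3:* An output with $q$ possible values can single out only about $\log q/\log\log q$ of its ancestors. Its information about the others is diluted by averaging (Lemma 1). This is the step that passes the birthday bound.

*Step 4:* Example 1 remembers that many ancestors, which gives the lower bounds.

## 5 The Role of the Network

The lower bounds above use cliques. The next result describes other networks.

**Theorem 3.** *Suppose that $W$ satisfies Assumption 4.*

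*(a) If $W$ is $K$-regular and $q\ge C\lambda^{-4}K^2$, then $\mathcal E(W,q)\gtrsim K^{-\min\{1,\theta\}}$.*

*(b) If $\|W-\mathbf 1\mathbf 1^T/N\|_{\rm op}\le1/3$ and $1<\theta<2$, then $\mathcal E(W,q)\lesssim1/K+N^{-\theta/2}$ for every $q$.*

Suppose first that $C\lambda^{-4}K^2\le q\le K^{\mathcal O(1)}$. By part (a) and Theorem 1, *every* $K$-regular network has worst-case error $K^{-\min\{1,\theta\}}$, up to powers of $\log K$. In this range the error depends on $W$ essentially through its degree alone.

With unlimited memory this is no longer so. For $1<\theta<2$ and $N\ge K^2$, regular expanders have error of order $1/K$, while cliques have error of order $K^{-\theta/2}$.

## 6 Conclusion

Under affine interaction, the worst-case accuracy of MFC is governed by the degree of the network and by the number of identities that an agent can remember. We found its exact order for $\gamma(1+\lambda)<1$. For larger discount factors our bounds differ by a factor $\ell^2=\mathcal O(\log^2K)$, which we have not removed. It also remains open whether $\lambda$ can be replaced by the Lipschitz constant of an arbitrary affine kernel, which may be smaller.

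## A Proofs of Theorems 1 and 2

### A.1 Ancestries

Combine each transition with the choice of the next action. This gives kernels $T_t^0(z)$ and $T_t^1(z,z')$ on state–action pairs, used without and with a consultation. Since $P_1$ is affine,
$$\rho_{t+1}=(1-\lambda)\rho_tT_t^0+\lambda(\rho_t\otimes\rho_t)T_t^1.\tag{1}$$
Put $g(x,u)=r(x,u,\delta_x,\delta_u)\in[-1,1]$. The columns of $W$ sum to one, so the cancellation of Mondal et al. gives
$$v_{\rm MARL}-v_{\rm MF}=\sum_{t\ge0}\gamma^t\,\frac1N\sum_i\langle g,\rho_t^i-\rho_t\rangle.\tag{2}$$

Give each agent an independent *mark* at each time. The mark records whether the agent consults, whom it consults, and a random update table that realizes the kernels.

Consider $d$ consecutive steps from a configuration $y=(y_k)_{k\in[N]}$ of state–action pairs, and read the result at agent $i$. Its *ancestors* are defined backwards in time. Let $D_0=\{i\}$, and let $D_{s+1}$ consist of $D_s$ and the agents consulted by members of $D_s$ in the $(s+1)$-st step from the end.

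We also use a *free tree* $\omega$ of depth $d$, whose root has label $i$. Each node receives a fresh mark appropriate to its label and time. It has one child with its own label and, if it consults, a second child with the consulted label. Let $Z_d$ be the number of leaves and $S$ the set of their labels. The tree has four properties.

**(T1)** *The output of the run can be realized as a function of $\omega$ and $y_S$, with $D_d\subseteq S$.* Work down from the root, and give each ancestor the mark of the first node at that level that carries its label. The labels at a level depend only on marks nearer the root, so the selected marks have the correct joint law.

**(T2)** *Evaluating the update tables of a tree for the first $d$ steps, on independent leaf inputs with law $\rho_0$, gives an output with law $\rho_d$.* This follows from (1) by induction.

**(T3)** *$\mathbb EZ_d=\Lambda^d$ and $\mathbb EZ_d^2\le2\Lambda^{2d}$.* Indeed, $Z_d$ is a Galton–Watson process with variance $(1-\lambda)\Lambda^{d-1}(\Lambda^d-1)$. The Paley–Zygmund inequality then gives $\mathbb P(Z_d>\Lambda^d/2)\ge1/8$.

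**(T4)** *Given the shape of the tree, the leaf labels can be listed so that the first is the root's label and each later one, conditionally on its predecessors, is drawn from a row of $W$.* List them by the depth of the consultation that introduced them.

### A.2 Auxiliary Results

For finite-valued random variables, write
$$\Delta(A,B)=|\mathrm{Law}(A,B)-\mathrm{Law}(A)\otimes\mathrm{Law}(B)|_1.$$
Fix an agent $i$, and let $J\sim W(i,\cdot)$ be independent of everything else. The following lemmas are proved in Appendices C, D and E.

**Lemma 1.** *Let $y$ have independent coordinates with arbitrary laws. Make two independent $d$-step runs from the same $y$, starting at any fixed time. Let $A$ be the output of the first at $i$, and $B$ the output of the second at $J$. Let $S,S'$ be the leaf label sets of their free trees. Then*
$$\text{(a)}\quad\Delta(A,B)\le2\,\mathbb E|S\cap S'|\le\frac{2\Lambda^{2d}}K,\qquad\qquad\text{(b)}\quad\Delta(A,B)\le C\,\frac{\Lambda^d}K\,\frac{\log q}{\log\log q}.$$

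Let $\Delta_d^i$ be the supremum of this $\Delta(A,B)$ over all product laws of $y$ and all starting times.

**Lemma 2.** *The correlation $c_t^i=\Delta(z_t^i,z_t^J)$ satisfies $c_t^i\le\sum_{d=0}^t\Delta_d^i$.*

**Lemma 3.** *If $\Lambda^d\le K/8$ or $d=0$, then $\mathbb P(|D_d|\ge\Lambda^d/4)\ge1/32$.*

### A.3 Upper Bounds

Let $e_t^i=|\rho_t^i-\rho_t|_1$, so that $e_0^i=0$. The law $\rho_{t+1}^i$ is given by (1), with $\rho_t^i$ in place of $\rho_t$ and $\mathrm{Law}(z_t^i,z_t^J)$ in place of $\rho_t\otimes\rho_t$. Kernels do not increase the $L_1$ norm. Hence
$$e_{t+1}^i\le e_t^i+\lambda\sum_jW(i,j)e_t^j+\lambda c_t^i.\tag{3}$$

We claim that $\Delta_d^i\le C\Lambda^d\min\{\Lambda^d,m\}/K$. If $\Lambda^d\le m$, this is Lemma 1(a). If $\Lambda^d>m=\log q/\log\log q$, it is Lemma 1(b). If $\Lambda^d>m=\sqrt K$, it follows from $\Delta\le2$.

By Lemma 2, $\lambda c_t^i\le C\Lambda^{t+1}\min\{\Lambda^t,m\}/K$. Iterating (3) for $e_t=\max_ie_t^i$ proves Theorem 2(a).

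By (2), the value error is at most $\sum_t\gamma^te_t$. If $\theta>1$, exchanging the order of summation gives
$$\sum_t\gamma^te_t\lesssim\frac1K\sum_{s\ge0}\Lambda^{(1-\theta)s}\min\{\Lambda^s,m\}.$$
Splitting this sum at $\Lambda^s=m$ gives the three stated upper bounds.

If $\theta\le1$, we distinguish three ranges of $t$.

- If $\Lambda^t\le m$, then $e_t\lesssim\Lambda^{2t}/K$. These times contribute $\lesssim m^{2-\theta}/K\le(m/K)^\theta$, because $m^2\le K$.
- If $m<\Lambda^t\le K/m$, then $e_t\lesssim\ell m\Lambda^t/K$. There are $\lesssim\ell$ such times, and each contributes $\lesssim\ell(m/K)^\theta$.
- If $\Lambda^t>K/m$, we use $e_t\le2$. These times contribute $\lesssim(m/K)^\theta$.

This proves the upper bounds of Theorem 1.

### A.4 Lower Bounds

Take a clique network and Example 1 with $M=\max\{2,\lfloor m/4\rfloor\}$. Then $M^{4M}\le q$ and $m/8\le M\le2m$. We call time $t+1$ *round $t$*, so that the states at round $0$ are independent. All trees below have their leaves at round $0$.

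Count each ancestor's token once for every backward path from $i$ to that ancestor. By induction, agent $i$ avoids $\bot$ exactly when this multiset has at most $M$ elements and no repetition. By (T2), the same rule describes the mean field, with independent inputs at the leaves of the free tree. A collection of at most $M$ independent tokens contains a repetition with probability at most $\binom M2/M^3\le1/(2M)$.

**Theorem 1 for $\theta>1$.** Take $\varepsilon=1$. Let $\eta_t$ be the alarm probability of agent $i$ at round $t$, minus the mean-field alarm probability.

Condition on the free tree. If its leaf labels are distinct, the two conditional alarm probabilities are equal. Otherwise, consider the first level with a repeated label. The tree and the ancestry agree down to that level, so some ancestor is reached along two paths, and the network raises the alarm with certainty. Therefore
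$$\eta_t\ge\tfrac34\,\mathbb P(\text{a leaf label repeats and }Z_t\le M)\ge0.$$
In particular, $\eta_1\ge3\lambda/(4K)$.

On a clique, the labels in (T4) other than the first are independent and uniform. Thus $n$ leaves contain a repeated label with probability at least $1-e^{-n(n-1)/(2K)}$. By (T3) and Markov's inequality, $\Lambda^t/2<Z_t\le16\Lambda^t$ with probability at least $1/16$. Since $M^2\le4K$, it follows that $\eta_t\gtrsim\Lambda^{2t}/K$ whenever $4\le\Lambda^t\le M/16$.

The policy $u\equiv1$ is optimal in both systems, and for this policy
$$v_{\rm MARL}-v_{\rm MF}=\sum_t\gamma^{t+1}\eta_t\gtrsim\frac1K\Big(1+\sum_{4\le\Lambda^t\le M/16}\Lambda^{(2-\theta)t}\Big).$$
This gives all three lower bounds.

**Theorem 2(b) when $M\ge2^{26}$.** In this case $M\le\sqrt K$. Let $t$ be the least integer with $\Lambda^t\ge2^{22}K/M$, and put
$$\varepsilon=\frac{M}{2^8\Lambda^t},\qquad n=\lfloor\Lambda^t/8\rfloor.$$
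Then $\varepsilon\le1$ and $16\le\Lambda^t\le2^{23}K/M\le K/8$. By Markov's inequality, the mean-field alarm probability at round $t$ is at most
$$\varepsilon\Lambda^t/M+1/(2M)\le1/128.$$

On the network, reveal the consultations made by the ancestors one at a time, going backwards. Their targets form an initial segment of an independent uniform sequence $j_1,j_2,\ldots$ in the clique. This segment has length at least $|D_t|-1$. By Lemma 3, its length is at least $n$ with probability at least $1/32$. A token holder that occurs twice in the segment is reached along two paths, and so causes an alarm.

Let $N_k$ count the occurrences of agent $k$ among $j_1,\ldots,j_n$. Since $2\le n\le K/2$,
$$\mathbb P(N_k\ge2)\ge\binom n2K^{-2}(1-1/K)^{n-2}\ge\frac{n^2}{8K^2}.$$
Multinomial counts are negatively associated. In particular, the expected product of nonnegative decreasing functions of the separate counts is at most the product of their expectations. Hence the probability that no token holder occurs twice among $j_1,\ldots,j_n$ is
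$$\mathbb E\prod_k\big(1-\varepsilon\mathbf 1[N_k\ge2]\big)\le e^{-\varepsilon n^2/(8K)}\le e^{-8}<\frac1{128},$$
where we used $n\ge\Lambda^t/16$. The two alarm probabilities therefore differ by at least $\frac1{32}-\frac1{128}-\frac1{128}=\frac1{64}$.

**Theorem 2(b) when $M<2^{26}$.** Now $m$ is bounded by an absolute constant, and a plain epidemic suffices. Keep the actions and reward of Example 1. From $\circ$, an agent moves to $\bot$ with probability $1/(32K)$ and otherwise becomes healthy. The state $\bot$ is absorbing, and a healthy agent enters it by consulting an agent in $\bot$.

A clique contains an initial infection with probability at most $1/32$. This bounds the network's alarm probability at all times. At the first round $t$ with $\Lambda^t\ge64K$, (T2) and (T3) show that the mean-field alarm probability is at least $(1-e^{-1})/8>1/16$. This completes Theorem 2(b).

**Theorem 1 for $\theta\le1$.** In the model of Theorem 2(b), play $u=1$ only at the stated time $t$. The value error is at least $\gamma^t/64\gtrsim(m/K)^\theta$. ∎

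## B Proof of Theorem 3

**Part (a).** Put $Q=\lceil2^{11}K/\lambda^2\rceil$, and keep the actions and reward of Example 1. From $\circ$, each agent draws a uniform name in $[Q]$ and starts with an empty memo. Afterwards its state changes only when it consults. It enters $\bot$ if either party is in $\bot$, or if the neighbour's name equals its memo. Otherwise it overwrites its memo with that name. This model has $|\mathcal X||\mathcal U|\le C\lambda^{-4}K^2$.

The mean-field alarm probability $\beta_t$ at round $t$ satisfies $\beta_0=0$ and $\beta_{t+1}\le\Lambda\beta_t+\lambda/Q$. Hence
$$\beta_{t+2}\le\Lambda^{t+2}/Q\le2^{-9}\lambda^2\Lambda^t/K.$$

On the network, an agent that consults the same neighbour in both steps after round $0$ is in $\bot$ at round $2$. These events have probability $\lambda^2/K$. They are independent of each other and of all later marks. For any $t$ allowed in Lemma 3, the alarm probability at round $t+2$ is therefore at least
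$$\tfrac1{32}\big(1-e^{-\lambda^2\Lambda^t/(4K)}\big)\ge2^{-8}\lambda^2\Lambda^t/K.$$
Playing $u=1$ only at that round gives error $\gtrsim\Lambda^{(1-\theta)t}/K$. Take $t=0$ if $\theta\ge1$, and the largest allowed $t$ otherwise.

**Part (b).** Let $\Pi=\mathbf 1\mathbf 1^T/N$, $W_0=W-\Pi$ and $\kappa=1+\lambda/3$. Since $W_0\Pi=\Pi W_0=0$,
$$F_s:=W(I+\lambda W)^s=\Lambda^s\Pi+W_0(I+\lambda W_0)^s.$$
The Frobenius norm satisfies $\|W_0\|_F^2\le\|W\|_F^2\le N/K$. Thus
$$\|F_s\|_F/\sqrt N\le\xi_s:=\Lambda^s/\sqrt N+\kappa^s/\sqrt K.$$

In the two trees of Lemma 1, the expected numbers of leaves with label $k$ are $(I+\lambda W)^d(i,k)$ and $F_d(i,k)$. We have $(I+\lambda W)^d=I+\lambda\sum_{s<d}F_s$ and $F_d(i,i)\le\Lambda^d/K$. By independence and Cauchy–Schwarz, the average over $i$ of $\mathbb E|S\cap S'|$ is at most
$$\frac{\Lambda^d}K+\lambda\xi_d\sum_{s<d}\xi_s\le\frac{\Lambda^d}K+3\xi_d^2\le\frac{7\Lambda^d}K+\frac{6\Lambda^{2d}}N,$$
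where the last step uses $\kappa^2\le\Lambda$.

Let a bar denote the average over agents. Lemmas 1(a) and 2, together with $c_t^i\le2$, give
$$\bar c_t\lesssim\Lambda^t/K+\min\{1,\Lambda^{2t}/N\}.$$
Averaging (3) gives $\bar e_{t+1}\le\Lambda\bar e_t+\lambda\bar c_t$. By (2), the value error is at most
$$\frac{\gamma\lambda}{1-\gamma\Lambda}\sum_t\gamma^t\bar c_t\lesssim\frac1K+N^{-\theta/2}.\qquad∎$$

## C Proof of Lemma 1

Let $\omega,\omega'$ be the two free trees, with $J$ included in $\omega'$. The variables $y,\omega,\omega'$ are independent. By (T4), and because the root of $\omega'$ is itself drawn from a row of $W$,
$$\mathbb P(k\in S')\le p:=\Lambda^d/K\qquad\text{for every }k.\tag{4}$$

**Part (a).** Since $\omega$ and $\omega'$ are independent, the signed measure that defines $\Delta(A,B)$ is the average of its versions conditional on $(\omega,\omega')$. By (T1), the conditional version vanishes when $S\cap S'=\emptyset$. Hence
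$$\Delta(A,B)\le2\,\mathbb E|S\cap S'|\le2p\Lambda^d.$$

**Part (b).** Put $H=\log q$ and $R=e^2H^{1/4}$, so that $\log R\ge2$. Condition on the shape of $\omega$, and let $n$ be its number of leaves. The shape is independent of $(y,\omega')$, so it suffices to bound the conditional $\Delta$ and then average over shapes.

For each $a$ with $\alpha_a=\mathbb P(A=a)>0$, let $\mathbb E_a$ and $\mathbb P_a$ refer to the law of $\omega$ given $A=a$. For a fixed value of $S'$, let $\psi=\psi_{a,\omega,S'}$ be the density of $y_{S'}$ given $(A=a,\omega)$, relative to its unconditional law. Norms of functions of $y$ refer to the unconditional law.

By (T1) and the independence of the coordinates, $\psi$ depends only on $y_{S\cap S'}$. Given $\omega'$, the output $B$ is a function of $y_{S'}$. Therefore
$$\Delta(A,B)\le\mathbb E_{S'}\sum_a\alpha_a\big\|\mathbb E_a[\psi-1]\big\|_1.\tag{5}$$

*Step 1: the densities have small entropy.* Let $\phi(w)=w\log w-w+1\ge0$ and $\mathrm{Ent}\,\psi=\|\phi(\psi)\|_1$.

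Let $\tau$ be the law of $y$ given $(A=a,\omega)$, and let $\sigma=\bigotimes_k\sigma_k$ be its unconditional law. By the chain rule and convexity of relative entropy,
$$\mathrm{Ent}\,\psi\le\sum_{k\in S'}\mathbb E_\tau\,\mathrm{KL}\big(\tau(y_k\in\cdot\mid y_{<k})\,\big\|\,\sigma_k\big).$$
The same sum over all $k$ equals $\mathrm{KL}(\tau\|\sigma)$. Its average over $(a,\omega)$ is the conditional mutual information $I(A;y\mid\omega)\le H$. Using (4), we obtain
$$\mathbb E_{S'}\sum_a\alpha_a\,\mathbb E_a\,\mathrm{Ent}\,\psi\le pH.\tag{6}$$

*Step 2: the output singles out few ancestors.* Define
$$\mathcal H_a=\{k:\mathbb P_a(k\in S)>Rn/K\},\qquad h_a=\mathbb E_a|S\cap\mathcal H_a|.$$
Then $h_a\ge Rn|\mathcal H_a|/K$. Apply (T4) to the fixed set $\mathcal H_a$, without conditioning on $A$. This gives
$$\mathbb E\,R^{|S\cap\mathcal H_a|}\le R\,(1+R|\mathcal H_a|/K)^{n-1}\le Re^{h_a}.$$
By restricting to $\{A=a\}$ and applying Jensen's inequality, the left side is at least $\alpha_aR^{h_a}$. Thus $h_a(\log R-1)\le\log R+\log(1/\alpha_a)$, and so
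$$\sum_a\alpha_ah_a\le2+\frac{2H}{\log R}.$$

Let $\mathcal G$ be the event $S\cap S'\cap\mathcal H_a=\emptyset$. Since $\|\psi-1\|_1\le2$, it follows from (4) that the complement of $\mathcal G$ contributes to (5) at most
$$2p\sum_a\alpha_ah_a\le4p+\frac{4pH}{\log R}.\tag{7}$$

*Step 3: large values of the density.* Write $\psi-1=\psi^\flat+\psi^\sharp$, where $\psi^\flat$ and $\psi^\sharp$ are obtained from $\min\{\psi,R\}$ and $(\psi-R)_+$ by subtracting their means over $y$. For $w\ge0$,
$$(w-R)_+\le\frac{\phi(w)}{\log R-1},\qquad(\min\{w,R\}-1)^2\le2R\,\phi(w).$$
The first inequality holds because $\phi(w)\ge w(\log R-1)$ for $w\ge R$. The second holds because $\phi(1)=\phi'(1)=0$, $\phi''\ge1/R$ on $(0,R]$, and $\phi$ increases beyond $R$. Consequently
$$\|\psi^\sharp\|_1\le\frac{4\,\mathrm{Ent}\,\psi}{\log R},\qquad\|\psi^\flat\|_2^2\le2R\,\mathrm{Ent}\,\psi.\tag{8}$$
By (6), the term $\mathbf 1_{\mathcal G}\psi^\sharp$ contributes at most $4pH/\log R$ to (5).

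*Step 4: the remaining part averages out.* Fix $a$ and $S'$. Take the Hoeffding decomposition $\psi^\flat=\sum_I\psi^\flat_I$ under the product law $\sigma$. The components for different sets $I$ lie in mutually orthogonal subspaces, and these subspaces do not depend on $\omega$. Only nonempty sets $I\subseteq S\cap S'$ occur.

On $\mathcal G$, every set that occurs is disjoint from $\mathcal H_a$. For a nonempty set $I$ disjoint from $\mathcal H_a$, we have $\mathbb P_a(I\subseteq S)\le Rn/K$. Cauchy–Schwarz therefore gives, for every $I$,
$$\big\|\mathbb E_a[\mathbf 1_{\mathcal G}\psi^\flat_I]\big\|_2^2\le\frac{Rn}K\,\mathbb E_a\|\psi^\flat_I\|_2^2.$$
Summing over $I$ and using (8),
$$\big\|\mathbb E_a[\mathbf 1_{\mathcal G}\psi^\flat]\big\|_1^2\le\frac{2R^2n}K\,\mathbb E_a\,\mathrm{Ent}\,\psi.$$
By Jensen's inequality and (6), this term contributes at most $R\sqrt{2pHn/K}$ to (5).

Now add the three contributions and average over shapes, using $\mathbb E\,n/K=p$. We obtain
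$$\Delta(A,B)\le p\Big(4+\frac{8H}{\log R}+R\sqrt{2H}\Big)\le Cp\,\frac H{\log H},$$
because $\log R\ge\frac14\log H$ and $R\sqrt H=e^2H^{3/4}$. ∎

## D Proof of Lemma 2

Let $\mathbf z_s=(z_s^k)_{k\in[N]}$. For $0\le s\le t$, let $U_s$ and $V_s$ be the conditional laws of $z_t^i$ and $z_t^J$ given $\mathbf z_s$. Let $U_{-1},V_{-1}$ be the unconditional laws, and treat $\mathbf z_{-1}$ as a constant.

Put $G_s=\mathbb E[U_s\otimes V_s]$, so that $c_t^i=|G_t-G_{-1}|_1$. By the Markov property,
$$G_s-G_{s-1}=\mathbb E\Big[\mathbb E[U_s\otimes V_s\mid\mathbf z_{s-1}]-\mathbb E[U_s\mid\mathbf z_{s-1}]\otimes\mathbb E[V_s\mid\mathbf z_{s-1}]\Big].$$
Given $\mathbf z_{s-1}$, the coordinates of $\mathbf z_s$ are independent, by Assumption 3. Moreover, $U_s\otimes V_s$ is the joint law of the outputs of two independent $(t-s)$-step runs from $\mathbf z_s$. The expression inside the outer expectation therefore has norm at most $\Delta_{t-s}^i$. Summing over $s$ proves the lemma. ∎

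## E Proof of Lemma 3

The case $d=0$ is immediate. Otherwise, given $D_s$, reveal the consultations of its members one at a time. At most $2|D_s|$ agents have been seen at any point, so a consultation hits one of them with probability at most $2|D_s|/K$. By (T1) and (T3), $\mathbb E|D_s|^2\le2\Lambda^{2s}$. Hence
$$\mathbb E|D_{s+1}|\ge\Lambda\,\mathbb E|D_s|-\frac{4\lambda\Lambda^{2s}}K.$$
Dividing by $\Lambda^{s+1}$ and summing over $s<d$ gives
$$\mathbb E|D_d|\ge\Lambda^d(1-4\Lambda^d/K)\ge\Lambda^d/2.$$
The Paley–Zygmund inequality now yields
$$\mathbb P\big(|D_d|\ge\Lambda^d/4\big)\ge\frac{(\mathbb E|D_d|)^2}{4\,\mathbb E|D_d|^2}\ge\frac1{32}.\qquad∎$$
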